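# An Asymptotically Optimal Symmetric Alternating Direction Method of Multipliers for Any Number of Strongly Convex Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Yang proved an $\mathcal O(1/N^2)$ rate for the dual objective of an accelerated symmetric ADMM with two strongly convex blocks. We extend this rate to any number $m\ge2$ of strongly convex blocks and determine the best possible leading constant. Let $L_1,\dots,L_m$ be known smoothness constants of the dual terms, $S=\sum_iL_i$ and $\Lambda=(S^3-\sum_iL_i^3)/(3S^2)$. Let $R$ bound the initial distance to a dual solution. For a prescribed number $N\ge2$ of sweeps, we give an explicit symmetric ADMM whose dual error is at most
$$\frac{\Lambda R^2}{2}\tan^2\frac{\pi}{4(N-1)}\sim\frac{\pi^2}{32}\frac{\Lambda R^2}{N^2}.$$
For fixed $L_i$ and unrestricted dimension, no deterministic method that solves at most $N$ subproblems per block has a smaller leading constant as $N\to\infty$. This holds even if the penalties and the order of the blocks are chosen adaptively. A variant with constant $1/2$ in place of $\pi^2/32$ does not need $N$ in advance and also has $\mathcal O(1/N^2)$ primal errors.

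**AMS subject classifications:** 90C25, 90C60, 49M29, 65K05

**Key words:** symmetric ADMM, multi-block separable optimization, acceleration, oracle complexity.

## 1. Introduction

We study the separable convex program
$$\min_{x_1,\dots,x_m}\ f(x):=\sum_{i=1}^mf_i(x_i)\qquad\text{s.t.}\quad\sum_{i=1}^mA_ix_i=c,\tag{1.1}$$
where $m\ge2$, $c\in\mathbb R^n$, and each $f_i$ is closed, proper and strongly convex with modulus $\sigma_i>0$. Throughout, the Lagrangian $f(x)-\langle\lambda,\sum_iA_ix_i-c\rangle$ is assumed to have a saddle point $(x^*,\lambda^*)$, and positive numbers $L_i\ge\|A_i\|^2/\sigma_i$ are assumed known. The dual problem is to minimize
$$p(\lambda):=\sum_{i=1}^mf_i^*(A_i^\top\lambda)-\langle\lambda,c\rangle .$$

The alternating direction method of multipliers (ADMM) minimizes the augmented Lagrangian in one block at a time. After the frozen blocks are absorbed into the multiplier, every subproblem has the form
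$$x=\operatorname*{argmin}_{y}\ f_i(y)-\langle\hat\lambda,A_iy\rangle+\frac\rho2\Big\|A_iy-\frac cm\Big\|^2,\qquad\rho\ge0.\tag{1.2}$$
The symmetric ADMM (sADMM) updates the multiplier after every subproblem. For two blocks it is the Peaceman–Rachford method applied to the dual; see [9]. For three or more merely convex blocks, the direct extension of ADMM may diverge [3]. Sublinear rates under strong convexity were obtained in [13].

Several accelerated schemes are known. Goldfarb et al. [7] combined Nesterov's extrapolation with alternating linearization, and Goldstein et al. [8] combined it with ADMM. Chambolle and Pock [2] and Davis and Yin [4] accelerated splitting methods by varying the step sizes. Xu and Zhang [18] obtained an $\mathcal O(1/N^2)$ rate for a multi-block Jacobian ADMM. For sADMM with $m=2$, Luo and Yang [14, Theorem 3.1] proved that $N$ iterations give
$$p(\lambda)-p(\lambda^*)\le\frac{\max\{L_1,L_2\}R^2}{(N+1)^2},\tag{1.3}$$
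where $R$ bounds the distance from the initial multiplier to $\lambda^*$. Here we have inserted the largest penalty that their proof permits.

The smallest earlier leading constant that we know comes from applying OptISTA, due to Jang, Das Gupta and Ryu [10], to the dual. That method is exactly optimal when one term is accessed by proximal steps and the other by gradients, whereas (1.2) provides proximal steps for all terms. In the latter model, Woodworth and Srebro [17] determined the deterministic complexity for equal $L_i$ up to a constant factor. Thus the exponent in (1.3) cannot be improved, and the remaining question is the constant and its dependence on the blocks.

We answer this question. Put
$$S=\sum_iL_i,\qquad\mu_i=\frac{L_i}S,\qquad\kappa=\frac13\Big(1-\sum_i\mu_i^3\Big),\qquad\Lambda=\kappa S.\tag{1.4}$$
Consider all deterministic methods that access each $f_i$ through at most $N$ subproblems (1.2), in an order that may depend on the answers. For fixed $L_1,\dots,L_m$ and unrestricted dimension, we prove that the best worst-case dual error is
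$$\Big(1+\mathcal O\Big(\frac{\log N}N\Big)\Big)\frac{\pi^2}{32}\,\frac{\Lambda R^2}{N^2},\tag{1.5}$$
and that a cyclic sADMM achieves (1.5). For two blocks, $\Lambda=L_1L_2/(L_1+L_2)$, so the leading constant in (1.3) is reduced by a factor of at least $64/\pi^2\approx6.48$. For every $m$, that of OptISTA is reduced by a factor of at least $32/\pi^2\approx3.24$.

Section 2 recalls acceleration on the dual problem. Section 3 presents the accelerated sADMM and its rate, and Section 4 gives a variant without a prescribed horizon. The lower bound is proved in Section 5.

**Notation 1.1.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|v\|_\mu^2=\sum_i\mu_iv_i^2$ for $v\in\mathbb R^m$. We write $L_{\max}=\max_iL_i$ and $\mu_{\min}=\min_i\mu_i$. The initial multiplier is $0$, and $\|\lambda^*\|\le R$. Any other initial multiplier $\lambda^0$ reduces to this case on replacing $f_i$ by $f_i-\langle\lambda^0,A_i\,\cdot\rangle$.

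## 2. Acceleration on the dual problem

Write $p=\sum_iF_i$ with $F_i(\lambda)=f_i^*(A_i^\top\lambda)-\langle\lambda,c/m\rangle$. Each $F_i$ is convex and has an $L_i$-Lipschitz gradient. Let $x$ solve (1.2), and put $g=A_ix-c/m$ and $\lambda=\hat\lambda-\rho g$. The optimality condition gives
$$A_i^\top\lambda\in\partial f_i(x),\qquad g=\nabla F_i(\lambda).\tag{2.1}$$
So (1.2) is a proximal step on $F_i$ when $\rho>0$, and a gradient evaluation when $\rho=0$. We set $g_i^*=\nabla F_i(\lambda^*)=A_ix_i^*-c/m$, so that $\sum_ig_i^*=0$.

The following result extends the optimized gradient method [6, 12]. We use it only for comparison.

**Theorem 2.1** ([10, Theorem 1]). *Let $F$ be convex with an $L$-Lipschitz gradient, and let $G$ be closed, proper and convex. If OptISTA starts within distance $R$ of a minimizer of $F+G$, then its objective error after $N$ gradient evaluations and $N$ proximal steps is at most $LR^2/(N+1)^2$.*

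Taking for $G$ the term $F_i$ with the largest $L_i$ gives the bound $(S-L_{\max})R^2/(N+1)^2$ with $N$ subproblems per block.

As in the performance estimation approach [6], our upper bounds come from weighted sums of inequalities for smooth convex functions. The one we need is the following.

**Lemma 2.1.** *Given $\bar\lambda$, put $h_i=\nabla F_i(\bar\lambda)$, $e=S^{-1}\sum_ih_i$ and $D_i=F_i(\lambda^*)-F_i(\bar\lambda)-\langle h_i,\lambda^*-\bar\lambda\rangle$. Then*
$$\sum_iD_i=p(\lambda^*)-p(\bar\lambda)-S\langle e,\lambda^*-\bar\lambda\rangle,\tag{2.2}$$
*and for every $\lambda$, with $g=\nabla F_i(\lambda)$,*
$$D_i\ge\frac{\|g_i^*-g\|^2+\|h_i-g\|^2}{2L_i}-\langle h_i-g,\lambda^*-\lambda\rangle.\tag{2.3}$$

*Proof.* Identity (2.2) is immediate. By [16, Theorem 2.1.5],
$$F_i(u)\ge F_i(v)+\langle\nabla F_i(v),u-v\rangle+\frac1{2L_i}\|\nabla F_i(u)-\nabla F_i(v)\|^2 .$$
Adding the cases $(u,v)=(\lambda^*,\lambda)$ and $(u,v)=(\lambda,\bar\lambda)$ gives (2.3). □

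## 3. Accelerated sADMM

The blocks are visited cyclically: $i_t\in\{1,\dots,m\}$ is defined by $i_t\equiv t\pmod m$. Fix $N\ge2$. For $\omega>0$ put $\delta_i=\arctan(\omega\mu_i)$ and $\Delta=\sum_i\delta_i$. By continuity and monotonicity, exactly one $\omega$ satisfies
$$(N-1)\Delta+\delta_m+\frac{\delta_1}2=\frac\pi4.\tag{3.1}$$
With this $\omega$, set $\phi_{-1}=0$ and
$$\phi_t=\phi_{t-1}+\delta_{i_t},\qquad w_t=\frac{\sin\phi_{t-1}\sin\phi_t}{\cos\delta_{i_t}}\qquad(0\le t\le Nm).\tag{3.2}$$
By (3.1), $\Delta<\pi/(4(N-1))$ and $\phi_{Nm}<\pi/2$. Since $1-w_t=\cos\phi_{t-1}\cos\phi_t/\cos\delta_{i_t}$, we have $w_t/(1-w_t)=\tan\phi_{t-1}\tan\phi_t$. Hence
$$0=w_0<w_1<\dots<w_{Nm}<1,\qquad\bar w:=w_{(N-1)m+1}=\tfrac12 .$$

Put $w_t=0$ for $t<0$, and define
$$d_t=w_t-w_{t-m},\qquad\bar d_t=\min\{w_t,\bar w\}-w_{t-m}\qquad(1\le t\le Nm).\tag{3.3}$$
Let $w_{t,j}=w_s$, where $s$ is the index with $t-m<s\le t$ and $i_s=j$. Telescoping gives
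$$\sum_{s\le t,\ i_s=j}d_s=w_{t,j},\qquad\sum_{s\le Nm,\ i_s=j}\bar d_s=\bar w.\tag{3.4}$$
Finally, for $t\ge m$ let
$$P_t=\frac{\omega\sin\phi_{t-m}\sin\phi_t}{\sin\Delta},\quad Q_t=\frac{\omega\cos\phi_{t-m}\cos\phi_t}{\sin\Delta},\quad a_{t,j}=\frac{P_t}{w_{t,j}},\quad b_{t,j}=\frac{Q_t}{1-w_{t,j}}.$$
For $i=i_t$ we have $a_{t,i}/b_{t,i}=\tan\phi_{t-m}/\tan\phi_{t-1}\in(0,1)$. The following algorithm is therefore well defined, and its penalties are nonnegative.

---

**Algorithm 3.1** Accelerated sADMM.

**Require:** $N\ge2$ and $U_j=W_j=0$ for $j=1,\dots,m$.

1. **for** $t=1,\dots,Nm$, with $i=i_t$, **do**
2. If $t<m$, set $\hat\lambda^t=0$ and $\rho_t=0$. Otherwise set
$$\hat\lambda^t=\frac{\sum_j\mu_j(a_{t,j}U_j-b_{t,j}W_j)}{\mu_id_t(b_{t,i}-a_{t,i})},\qquad\rho_t=\frac{2a_{t,i}}{L_i(b_{t,i}-a_{t,i})}.$$
3. $x^t=\operatorname{argmin}_y\ f_i(y)-\langle\hat\lambda^t,A_iy\rangle+\frac{\rho_t}2\|A_iy-c/m\|^2$.
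4. $g^t=A_ix^t-c/m$ and $\lambda^t=\hat\lambda^t-\rho_tg^t$.
5. $\alpha^t=\lambda^t-2g^t/L_i$, $\quad U_i\leftarrow U_i+d_t\alpha^t$, $\quad W_i\leftarrow W_i+d_t\lambda^t$.
6. **end for**
7. **return** $\bar\lambda=\sum_{t=1}^{Nm}\mu_{i_t}\bar d_t(\alpha^t+\lambda^t)$.

---

Steps 3 and 4 are the block minimization and the multiplier update of sADMM, and step 2 is the extrapolation. Substituting steps 2 and 4 into step 5 shows that, after step 5,
$$\sum_j\mu_j(a_{t,j}U_j-b_{t,j}W_j)=0\qquad(t\ge m),\tag{3.5}$$
whatever the subproblem returns. We first record the properties of the coefficients.

**Lemma 3.1.** *Let $\gamma=1-\omega\cot\Delta$. For $m\le t\le Nm$,*
$$\sum_j\mu_ja_{t,j}=\sum_j\mu_jb_{t,j}=1,\qquad P_t+Q_t=1-\gamma.\tag{3.6}$$
*Moreover, $\sum_j\mu_j/(1-w_{m-1,j})=1/(1-\gamma)$ and $0\le\gamma\le\kappa\tan^2\Delta$.*

*Proof.* From $\omega\mu_{i_s}=\tan\delta_{i_s}$ we get
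$$\frac{\omega\mu_{i_s}}{w_s}=\cot\phi_{s-1}-\cot\phi_s\quad(s\ge1),\qquad\frac{\omega\mu_{i_s}}{1-w_s}=\tan\phi_s-\tan\phi_{s-1}\quad(s\ge0).$$
Sum over $t-m<s\le t$ and use $\phi_t-\phi_{t-m}=\Delta$. The two sums equal $\omega/P_t$ and $\omega/Q_t$, and $P_t+Q_t=\omega\cot\Delta$. This proves (3.6). For $t=m-1$ the second sum equals $\tan\Delta$, which gives the next assertion.

To bound $\gamma$, put $r_j=\mu_1+\dots+\mu_j$ and $y_j=\tan(\delta_1+\dots+\delta_j)$, with $r_0=y_0=0$. Then
$$y_j-y_{j-1}=\omega\mu_j(1+y_{j-1}y_j).$$
The polygon through the points $(r_j,y_j)$ has increasing slopes, so $y_j\le r_jy_m$. Also
$$\sum_j\mu_jr_{j-1}r_j=\frac13\sum_j(r_j^3-r_{j-1}^3-\mu_j^3)=\kappa .$$
Summing the increments of $y_j$ yields $0\le y_m-\omega\le\kappa\omega y_m^2$. Therefore $0\le\gamma=(y_m-\omega)/y_m\le\kappa\omega y_m\le\kappa y_m^2$, and $y_m=\tan\Delta$. □

For free variables $\lambda,\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m\in\mathbb R^n$, define
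$$\Phi_t(\lambda,\alpha,\beta)=\gamma\|\lambda\|^2+\sum_j\mu_j\|\beta_j-\lambda\|^2+\sum_{s=1}^t\mu_{i_s}d_s\big(\|\alpha_{i_s}-\alpha^s\|^2-\|\beta_{i_s}-\lambda^s\|^2\big).$$
Let $\bar\Phi$ be $\Phi_{Nm}$ with every $d_s$ replaced by $\bar d_s$. Let $\mathcal Z$ be the subspace on which $\sum_j\mu_j\alpha_j=\sum_j\mu_j\beta_j=\lambda$.

**Lemma 3.2.** *The functions $\Phi_t$, $m-1\le t\le Nm$, and $\bar\Phi$ are nonnegative on $\mathcal Z$.*

*Proof.* On $\mathcal Z$ we have $\sum_j\mu_j\|\beta_j-\lambda\|^2=\sum_j\mu_j\|\beta_j\|^2-\|\lambda\|^2$. Since $\lambda^s=0$ for $s<m$, the Cauchy–Schwarz inequality and Lemma 3.1 give
$$\Phi_{m-1}\ge\sum_j\mu_j(1-w_{m-1,j})\|\beta_j\|^2-(1-\gamma)\|\lambda\|^2\ge0 .$$

Let $t\ge m$ and suppose that $\Phi_{t-1}\ge0$ on $\mathcal Z$. Take $U_j,W_j$ at the end of step $t$. Up to an additive constant, the restriction of $\Phi_t$ to $\mathcal Z$ is
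$$\sum_j\mu_j\Big(w_{t,j}\|\alpha_j\|^2-2\langle U_j,\alpha_j\rangle+(1-w_{t,j})\|\beta_j\|^2+2\langle W_j,\beta_j\rangle\Big)-(1-\gamma)\|\lambda\|^2 .$$
For $v\in\mathbb R^n$, consider the translation
$$(\lambda,\alpha_j,\beta_j)\mapsto(\lambda+v,\ \alpha_j+a_{t,j}v,\ \beta_j+b_{t,j}v).$$
It preserves $\mathcal Z$ by (3.6). On $\mathcal Z$ it changes $\Phi_t$ by
$$(P_t+Q_t-1+\gamma)\big(2\langle\lambda,v\rangle+\|v\|^2\big)-2\Big\langle v,\sum_j\mu_j(a_{t,j}U_j-b_{t,j}W_j)\Big\rangle,$$
which is zero by (3.5) and (3.6). As $b_{t,i_t}>0$, any point of $\mathcal Z$ can be translated in this way to one with $\beta_{i_t}=\lambda^t$. At that point $\Phi_t\ge\Phi_{t-1}\ge0$. This completes the induction.

For $t\le(N-1)m$ we have $\bar d_t=d_t$. For $t=(N-1)m+j$, put $\chi_j=\bar d_t/d_t$. The quantity $1/\chi_j-1=(w_t-\bar w)/(\bar w-w_{t-m})$ increases with $j$, so
$$1=\chi_1\ge\dots\ge\chi_m>\chi_{m+1}:=0 .$$
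Hence $\bar\Phi=\sum_{j=1}^m(\chi_j-\chi_{j+1})\Phi_{(N-1)m+j}$ is nonnegative on $\mathcal Z$. □

**Theorem 3.1.** *Under the assumptions on (1.1), for every $m\ge2$ and $N\ge2$ the output of Algorithm 3.1 satisfies*
$$p(\bar\lambda)-p(\lambda^*)\le\frac{S\gamma}2R^2\le\frac{\Lambda R^2}2\tan^2\Delta\le\frac{\Lambda R^2}2\tan^2\frac\pi{4(N-1)}.\tag{3.7}$$

*Proof.* Use the notation of Lemma 2.1, and set
$$\alpha_i=\lambda^*-\frac{g_i^*+h_i}{L_i},\qquad\beta_i=\lambda^*+\frac{h_i-g_i^*}{L_i}.$$
For $i=i_t$, a difference of squares gives
$$\frac{L_i}4\big(\|\alpha_i-\alpha^t\|^2-\|\beta_i-\lambda^t\|^2\big)=-\Big\langle h_i-g^t,\ \lambda^*-\lambda^t-\frac{g_i^*-g^t}{L_i}\Big\rangle .$$
By (2.1), inequality (2.3) at $\lambda=\lambda^t$ can therefore be written as
$$D_i\ge\frac{L_i}2\|\beta_i-\lambda^*\|^2+\frac{L_i}4\big(\|\alpha_i-\alpha^t\|^2-\|\beta_i-\lambda^t\|^2\big).$$
Multiply by $4\bar d_t/S$ and sum over $t$. By (3.4) and $\bar w=1/2$,
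$$\bar\Phi(\lambda^*,\alpha,\beta)\le\gamma R^2+\frac2S\sum_iD_i.\tag{3.8}$$

We have $\sum_i\mu_i\alpha_i=\lambda^*-e$ and $\sum_i\mu_i\beta_i=\lambda^*+e$. Adding $e$ to every $\alpha_i$ and subtracting it from every $\beta_i$ thus gives a point of $\mathcal Z$. By Lemma 3.2, the definition of $\bar\lambda$, (3.8) and (2.2),
$$\begin{aligned}0\le\bar\Phi(\lambda^*,\alpha+e,\beta-e)&=\bar\Phi(\lambda^*,\alpha,\beta)-\|e\|^2+2\langle e,\lambda^*-\bar\lambda\rangle\\&\le\gamma R^2-\frac2S\big(p(\bar\lambda)-p(\lambda^*)\big).\end{aligned}$$
This is the first inequality in (3.7). The others follow from Lemma 3.1 and (3.1). □

**Remark 3.1.** For $m=2$, equation (3.1) gives $\Delta<\pi/(4N-2)\le\pi/6$. Convexity of the tangent then gives $\tan\Delta\le\sqrt3/(2N-1)$. Since $\Lambda\le L_{\max}/2$, the error is at most $3L_{\max}R^2/(4(2N-1)^2)$, which is below (1.3) for every $N\ge2$. In addition, a sweep solves two subproblems, while an iteration of [14, Algorithm 3.1] solves three in general.

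**Remark 3.2.** Since $1-u^3\le3(1-u)$ on $[0,1]$, we have $\Lambda\le S-L_{\max}$. This gives the gain of at least $32/\pi^2$ over Theorem 2.1. If all $L_i$ equal $L$, then $\Lambda=(m^2-1)L/(3m)$, and the asymptotic gain is $96m/(\pi^2(m+1))$. It increases from about $6.48$ to about $9.73$ with $m$.

**Remark 3.3.** Step 2 needs only the sums $\sum_j\mu_jU_j/w_{t,j}$ and $\sum_j\mu_jW_j/(1-w_{t,j})$. One term of each changes per step, so the number of vector operations per subproblem does not grow with $m$.

## 4. Accelerated sADMM without a prescribed horizon

The coefficients of Algorithm 3.1 depend on $N$, whereas (1.3) holds at every iteration. Polynomial weights remove this dependence at the price of a larger constant. In this section, set $\phi_{-1}=0$ and
$$\phi_t=\phi_{t-1}+\mu_{i_t},\qquad w_t=\phi_{t-1}\phi_t,\qquad P_t=\phi_{t-m}\phi_t .$$
Define $d_t$ and $w_{t,j}$ from these weights as before. For $t\ge m$ put $a_{t,j}=P_t/w_{t,j}$, so that $a_{t,i_t}=\phi_{t-m}/\phi_{t-1}\in(0,1)$.

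---

**Algorithm 4.1** Accelerated sADMM without a prescribed horizon.

**Require:** $U_j=W_j=0$ for $j=1,\dots,m$.

1. **for** $t=1,2,\dots$, with $i=i_t$, **do**
2. If $t<m$, set $\hat\lambda^t=0$ and $\rho_t=0$. Otherwise set
$$\hat\lambda^t=\frac{\sum_j\mu_j(a_{t,j}U_j-W_j)}{\mu_id_t(1-a_{t,i})},\qquad\rho_t=\frac{a_{t,i}}{L_i(1-a_{t,i})}.$$
3. Compute $x^t,g^t,\lambda^t$ by steps 3 and 4 of Algorithm 3.1.
4. $\alpha^t=\lambda^t-g^t/L_i$, $\quad U_i\leftarrow U_i+d_t\alpha^t$, $\quad W_i\leftarrow W_i+d_t\lambda^t$.
5. **end for**

---

After any number $N\ge2$ of sweeps, define $\bar d_t$ by (3.3) with
$$\bar w=w_{(N-1)m+1}=(N-1+\mu_m)(N-1+\mu_m+\mu_1)>(N-1)^2,$$
and form the averages
$$\bar\lambda=\frac1{\bar w}\sum_{t\le Nm}\mu_{i_t}\bar d_t\alpha^t,\qquad\bar x_j=\frac1{\bar w}\sum_{t\le Nm,\ i_t=j}\bar d_tx^t .$$

**Theorem 4.1.** *Under the assumptions on (1.1), with initial multiplier $0$, these averages satisfy, for every $N\ge2$,*
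$$p(\bar\lambda)-p(\lambda^*)\le\frac{\Lambda R^2}{2\bar w},\qquad\Big\|\sum_jA_j\bar x_j-c\Big\|\le\frac{2\Lambda R}{\bar w},\qquad|f(\bar x)-f(x^*)|\le\frac{2\Lambda R^2}{\bar w}.$$

*Proof.* We have $\mu_{i_s}/w_s=1/\phi_{s-1}-1/\phi_s$ for $s\ge1$, and $3\mu_{i_s}w_s=\phi_s^3-\phi_{s-1}^3-\mu_{i_s}^3$ for $s\ge0$. Since $\phi_t-\phi_{t-m}=1$, summation gives
$$\sum_j\mu_ja_{t,j}=1\quad(t\ge m),\qquad\sum_j\mu_jw_{t,j}=P_t+\kappa\quad(t\ge m-1).$$
Define
$$\Psi_t(\lambda,\alpha)=\kappa\|\lambda\|^2+\sum_{s=1}^t\mu_{i_s}d_s\big(\|\alpha_{i_s}-\alpha^s\|^2-\|\lambda-\lambda^s\|^2\big),$$
and let $\bar\Psi$ be $\Psi_{Nm}$ with $\bar d_s$ in place of $d_s$.

We claim that $\Psi_t\ge0$ on the subspace $\sum_j\mu_j\alpha_j=\lambda$ for $t\ge m-1$. For $t=m-1$ this follows from $P_{m-1}=0$ and $\lambda^1=\dots=\lambda^{m-1}=0$. For $t\ge m$, up to a constant,
$$\Psi_t=\sum_j\mu_j\big(w_{t,j}\|\alpha_j\|^2-2\langle U_j,\alpha_j\rangle+2\langle W_j,\lambda\rangle\big)-P_t\|\lambda\|^2 .$$
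The algorithm enforces $\sum_j\mu_j(a_{t,j}U_j-W_j)=0$. On the subspace, $\Psi_t$ is therefore invariant under $(\lambda,\alpha_j)\mapsto(\lambda+v,\alpha_j+a_{t,j}v)$. Translating to $\lambda=\lambda^t$, where $\Psi_t\ge\Psi_{t-1}$, proves the claim by induction. The convex combination used in Lemma 3.2 then shows that $\bar\Psi\ge0$ on the same subspace.

If $i=i_t$ and $\alpha_i=\lambda-h/L_i$ for some vector $h$, then
$$\frac{L_i}2\big(\|\alpha_i-\alpha^t\|^2-\|\lambda-\lambda^t\|^2\big)=\frac{\|h-g^t\|^2}{2L_i}-\langle h-g^t,\lambda-\lambda^t\rangle.\tag{4.1}$$
First take $\lambda=\lambda^*$ and $h=h_i$. By (2.3), the right side is at most $D_i$. Since $\sum_i\mu_i\alpha_i=\lambda^*-e$, we obtain from (2.2) that
$$\begin{aligned}0\le\bar\Psi(\lambda^*,\alpha+e)&=\bar\Psi(\lambda^*,\alpha)+2\bar w\langle e,\lambda^*-\bar\lambda\rangle-\bar w\|e\|^2\\&\le\kappa R^2-\frac{2\bar w}S\big(p(\bar\lambda)-p(\lambda^*)\big).\end{aligned}$$
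This is the dual estimate.

Next take any $\lambda$ and $h=g_i^*$, so that $\sum_i\mu_i\alpha_i=\lambda$. By (2.1) and strong convexity, the right side of (4.1) is at most $f_i(x_i^*)-f_i(x^t)-\langle\lambda,g_i^*-g^t\rangle$. Put $r=\sum_jA_j\bar x_j-c$. Then $\bar\Psi\ge0$, Jensen's inequality and the saddle point property give
$$\langle\lambda^*,r\rangle\le f(\bar x)-f(x^*)\le\langle\lambda,r\rangle+\frac{\Lambda}{2\bar w}\|\lambda\|^2 .$$
The choice $\lambda=-\bar wr/\Lambda$ yields
$$-R\|r\|\le f(\bar x)-f(x^*)\le-\frac{\bar w}{2\Lambda}\|r\|^2,$$
and both primal estimates follow. □

For $m=2$ the dual bound equals $L_1L_2R^2/\big(2N((N-1)L_1+NL_2)\big)$. This is at most $L_{\max}R^2/(2N(2N-1))$, so it also improves (1.3) for every $N\ge2$.

## 5. A matching lower bound

A *deterministic method* knows $A_i$, $c$, $L_i$, $R$ and $N$. In each call it selects a block $i$, a vector $\hat\lambda$ and a penalty $\rho\ge0$, as arbitrary functions of the previous answers. It receives the solution $x$ of (1.2) and the value $f_i(x)$. At the end it returns any vector $\bar\lambda$.

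We charge $\mu_i$ for a call to block $i$. A method has *budget $N$* if its total charge never exceeds $N$. This covers every method that calls each block at most $N$ times. For equal $L_i$ it covers every method with at most $mN$ calls in total.

The proof uses a resisting oracle [15]. As in [17], the data of a block are fixed only when that block is called. The hard functions are in the spirit of the exact constructions in [5, 10]. The sharp constant for adaptive orders comes from the next lemma, which moves a fixed mass among the blocks so that the called block is always empty. Its rule resembles Belady's paging rule [1], and its norm estimate is a weighted form of the count of transitive triples in a tournament [11].

**Lemma 5.1.** *Given any sequence of blocks $i_1,\dots,i_T$, put $\tau_{2t-1}=\tau_{2t}=\mu_{i_t}$. There is a rule assigning numbers $q_i(s)\in[0,1]$, $0\le s\le2T$, to each such sequence, with the following properties.*

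(a) *$\sum_i\mu_iq_i(s)=\kappa$ for all $s$, and $q_{i_t}(2t-1)=0$ for all $t$.*

(b) *The numbers $v_i(s)=(q_i(s)-q_i(s-1))/\tau_s$ satisfy $|v_i(s)|\le1$ and $\|v(s)\|_\mu^2\le\kappa$.*

(c) *If $i_t=i$, then $q_i(0),\dots,q_i(2t-1)$ depend only on $i_1,\dots,i_t$.*

*Proof.* Append the calls $1,\dots,m$ to the sequence, only so that every block has a next call. Call $t$ consists of the two stages $2t-1$ and $2t$. We place divisible tokens of two kinds on the blocks.

- Each ordered pair $(k,j)$ with $k\ne j$ has a token of mass $\mu_k^2\mu_j$, which rests on $k$. In a call to $k$, it moves to $j$ in the first stage and returns in the second.
- Each three-element set $\{i,j,k\}$ has a token of mass $2\mu_i\mu_j\mu_k$. It starts on the member whose first call is latest. In a call to one member, it is sent to whichever of the other two has the later next call. If it has to move, half of it moves in each stage.

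By induction, a token of the second kind is never on a block during a call to that block. Indeed, it is always placed on a member that is not the next of the three to be called.

Let $\mu_iq_i(s)$ be the mass on block $i$ after stage $s$. Expanding $(\sum_i\mu_i)^3=1$ shows that the total mass is
$$\sum_{k\ne j}\mu_k^2\mu_j+2\sum_{i<j<k}\mu_i\mu_j\mu_k=\kappa.\tag{5.1}$$
The tokens involving $i$ have total mass $\mu_i(1-\mu_i)$, so $q_i(s)\le1$. After the first stage of a call, the called block is empty. This proves (a).

In either stage of a call to $k$, the mass moved between two blocks $i$ and $j$ is $0$ or $\mu_k\mu_i\mu_j$. This also holds when $k\in\{i,j\}$. Hence $v_i=\sum_jJ_{ij}\mu_j$ for a skew-symmetric matrix $J$ with entries in $\{0,\pm1\}$. In particular $|v_i|\le1$, and
$$\|v\|_\mu^2=\sum_{i\ne j}\mu_i\mu_j^2J_{ij}^2-2\sum_{i<j<k}\mu_i\mu_j\mu_k\,(J_{ij}J_{jk}+J_{jk}J_{ki}+J_{ki}J_{ij}).$$
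The multilinear function $ab+bc+ca$ is at least $-1$ on $[-1,1]^3$, as one checks at the vertices. Now (5.1) gives (b).

Finally, let $i_t=i$. Tokens of the first kind do not depend on future calls. For a token of the second kind, the share held by $i$ up to stage $2t-1$ depends on whether it started on $i$ and on whether each earlier call sent it to $i$. Each such decision compares the next call to $i$, which occurs no later than $t$, with calls to other blocks. These comparisons are settled by $i_1,\dots,i_t$, which proves (c). □

We now turn these masses into the coordinates of a hard problem.

**Lemma 5.2.** *Fix $\mu$ and $N\ge2$. There is a number $R_N$, depending only on $\mu$ and $N$, with*
$$R_N^2=\frac{8N^2}\pi\Big(1+\mathcal O\Big(\frac{\log N}N\Big)\Big)$$
*for fixed $\mu$, such that the following holds. To every sequence $i_1,\dots,i_T$ with $\sum_t\mu_{i_t}\le N$, one can assign vectors $\ell,h_i,g_i\in\mathbb R^{2T+1}$ satisfying (a)–(d) below, where*
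$$\xi_i=\ell-g_i/\mu_i,\qquad H=\sum_ih_i,\qquad\mathcal T_i=\{2t-1:\ t\le T,\ i_t=i\}\cup\{2T+1\}.$$

(a) *$\|\ell\|\le R_N$, $\sum_ig_i=0$, and the first $2T$ coordinates of $H$ vanish.*

(b) *If $s'<s''$ belong to $\mathcal T_i$, then $\sum_{s'<s\le s''}h_{i,s}\xi_{i,s}\ge0$ and $\sum_{s'<s\le s''}g_{i,s}\xi_{i,s}\ge0$.*

(c) *$-\langle H,\ell\rangle-\sum_i\|h_i-g_i\|^2/(2\mu_i)\ge\kappa(\pi/4-1/N)$.*

(d) *If $i_t=i$, the first $2t-1$ coordinates of $h_i$, $g_i$ and $\xi_i$ depend only on $i_1,\dots,i_t$.*

*Proof.* **Construction.** Take $\tau_s,q_i,v_i$ from Lemma 5.1. For $s\le2T$ set
$$\nu=\frac\pi{4(N+8)},\qquad\theta_0=16\nu,\qquad\theta_s=\theta_{s-1}+\nu\tau_s,\qquad M_s=\frac1{\sin\theta_s},\qquad E_i(s)=\mu_iM_sq_i(s).$$
The budget ensures $\theta_{2T}\le\pi/2$. Put $\theta_{2T+1}=\pi/2$ and $E_i(2T+1)=0$. Then $E_i\ge0$, and $E_i$ vanishes on $\mathcal T_i$.

For $1\le s\le2T$ define
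$$\varepsilon_s=\nu M_{s-1},\qquad K_s=\Big(1+\frac{6\varepsilon_s}{\sqrt{\kappa\mu_{\min}}}\Big)^2,\qquad\ell_s=\sqrt{\frac{\tau_sK_s}\nu},\qquad\zeta_s=\frac{\nu M_s}{K_s}.$$
Since $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, we have $\zeta_s\le\varepsilon_s\le\pi/32<1/10$. The identity $M_{s-1}-M_s=M_{s-1}M_s(\sin\theta_s-\sin\theta_{s-1})$ gives
$$\nu\tau_sM_s^2\cos\theta_s\le M_{s-1}-M_s\le\tau_sM_s\varepsilon_s.\tag{5.2}$$
Consequently, the numbers
$$z_{i,s}:=\frac{E_i(s)-E_i(s-1)}{\mu_i\ell_s^2}=\zeta_s\Big(v_i(s)-\frac{M_{s-1}-M_s}{\tau_sM_s}\,q_i(s-1)\Big)$$
satisfy $|z_{i,s}-\zeta_sv_i(s)|\le\zeta_s\varepsilon_s$ and $|z_{i,s}|\le1.1\,\zeta_s<1/4$.

Let $t_j(s)$ be the first $t$ in the extended sequence with $i_t=j$ and $2t-1\ge s$. The block with the largest $t_j(s)$ is called *last at $s$*. For every other block put
$$\eta_{i,s}=\frac{2z_{i,s}}{1+\sqrt{1-4z_{i,s}\cos\theta_s}},\qquad\text{so that}\qquad\eta_{i,s}-\eta_{i,s}^2\cos\theta_s=z_{i,s}.\tag{5.3}$$
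For the last block, define $\eta_{i,s}$ by $\sum_j\mu_j\eta_{j,s}=0$. Now set
$$h_{i,s}=\mu_i\ell_s\eta_{i,s}\quad(s\le2T),\qquad\ell_{2T+1}=\sqrt N,\qquad h_{i,2T+1}=-\frac{E_i(2T)}{\sqrt N},$$
and let $g_{i,s}=h_{i,s}\cos\theta_s$ for all $s\le2T+1$.

**A norm estimate.** If $i$ is not last, then $|\eta_{i,s}|\le2|z_{i,s}|$, so $|\eta_{i,s}-z_{i,s}|\le4z_{i,s}^2\le5\zeta_s\varepsilon_s$. Thus
$$|\eta_{i,s}-\zeta_sv_i(s)|\le6\zeta_s\varepsilon_s .$$
Since $\sum_j\mu_jv_j(s)=0$, the last block $i$ satisfies the same bound multiplied by $(1-\mu_i)/\mu_i$. Hence $\|\eta_{\cdot,s}-\zeta_sv(s)\|_\mu\le6\zeta_s\varepsilon_s/\sqrt{\mu_{\min}}$. Lemma 5.1(b) now gives $\|\eta_{\cdot,s}\|_\mu^2\le\kappa\zeta_s^2K_s$, that is,
$$\ell_s^2\|\eta_{\cdot,s}\|_\mu^2\le\kappa\nu\tau_sM_s^2.\tag{5.4}$$

**Proof of (a).** The assertions on $H$ and $\sum_ig_i$ hold by construction. Because $\theta_s\le2\theta_{s-1}$,
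$$\sum_{s\le2T}\tau_s\varepsilon_s\le\frac\pi2\sum_{s\le2T}\frac{\theta_s-\theta_{s-1}}{\theta_{s-1}}\le\pi\log\frac\pi{2\theta_0}=\mathcal O(\log N).$$
Also $K_s=1+\mathcal O(\varepsilon_s)$ and $\sum_s\tau_s\le2N$. Therefore
$$\|\ell\|^2\le\frac{2N+C\log N}\nu+N=:R_N^2,$$
where $C$ depends only on $\mu$.

**Proof of (b).** We claim that
$$h_{i,s}\xi_{i,s}\ge E_i(s)-E_i(s-1)\qquad(1\le s\le2T+1).\tag{5.5}$$
Equality holds for $s=2T+1$. By (5.3), it also holds for $s\le2T$ when $i$ is not last. For $s\le2T$, (5.4) and (5.2) give
$$\sum_ih_{i,s}\xi_{i,s}=-\ell_s^2\|\eta_{\cdot,s}\|_\mu^2\cos\theta_s\ge\kappa(M_s-M_{s-1})=\sum_i\big(E_i(s)-E_i(s-1)\big).$$
So (5.5) holds for the last block as well.

Summing (5.5) proves the first inequality in (b), because $E_i(s')=E_i(s'')=0$. Multiplying (5.5) by $\cos\theta_s\ge0$ and summing by parts gives
$$\sum_{s'<s\le s''}g_{i,s}\xi_{i,s}\ge\sum_{s'<s<s''}(\cos\theta_s-\cos\theta_{s+1})E_i(s)\ge0 .$$

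**Proof of (c).** Let $M=M_{2T}$, so that $1\le M\le(N+8)/8\le N$. We have $-\langle H,\ell\rangle=\kappa M$. Since $q_i^2\le q_i$, the last coordinate contributes at most $\kappa M^2/(2N)$ to $\sum_i\|h_i-g_i\|^2/(2\mu_i)$. By (5.4), the other coordinates contribute at most
$$\frac\kappa2\sum_{s\le2T}(\theta_s-\theta_{s-1})\tan^2\frac{\theta_s}2\le\frac\kappa2\Big(\int_0^{\pi/2}\tan^2\frac\theta2\,d\theta+\nu\Big)=\kappa\Big(1-\frac\pi4+\frac\nu2\Big).$$
Here we used that the integrand increases from $0$ to $1$ and that the mesh is at most $\nu$. As $M-M^2/(2N)\ge1-1/(2N)$ and $\nu<1/N$, (c) follows.

**Proof of (d).** Let $i_t=i$ and $s\le2t-1$. The numbers $\theta_s$ and $\ell_s$ depend only on $i_1,\dots,i_t$. Since $t_i(s)\le t$, these calls also decide whether $i$ is last at $s$. If it is not, they determine $\eta_{i,s}$ by Lemma 5.1(c). If it is, then $t_j(s)<t$ for all $j\ne i$. In that case they determine all the other $\eta_{j,s}$, and hence $\eta_{i,s}$. □

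**Theorem 5.1.** *Fix $m\ge2$ and $L_1,\dots,L_m>0$. There is a constant $C$, depending only on $\mu$, with the following property. Let $R>0$, $N\ge2$ and $n\ge3N/\mu_{\min}+2$. For every deterministic method with budget $N$, there is an instance of (1.1) with $A_i=I_n$, $c=0$, $\sigma_i=1/L_i$ and $\|\lambda^*\|\le R$ on which*
$$p(\bar\lambda)-p(\lambda^*)\ge\Big(1-\frac{C\log N}N\Big)\frac{\pi^2}{32}\,\frac{\Lambda R^2}{N^2}.$$

*Proof.* Replacing every $f_i(x)$ by $a^2S^{-1}f_i(x/a)$, with $a>0$, multiplies the $L_i$ by $S$, the multipliers by $a/S$ and the dual errors by $a^2/S$. The calls change only by a known rescaling. We may therefore assume $S=1$ and $R=R_N$.

**The instance.** Suppose first that the sequence of called blocks and orthonormal vectors $u_1,\dots,u_{2T+1}\in\mathbb R^n$ are given. Regard the vectors of Lemma 5.2 as elements of $\mathbb R^n$ through this basis, and let $\Pi_s$ be the orthogonal projection onto $\operatorname{span}\{u_1,\dots,u_s\}$. Define
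$$C_i=\operatorname{conv}\{\Pi_sh_i,\ \Pi_sg_i:\ s\in\mathcal T_i\},\qquad f_i(x)=\begin{cases}\dfrac{\|x\|^2}{2\mu_i}+\langle\xi_i,x\rangle,&x\in C_i,\\[1mm]+\infty,&x\notin C_i.\end{cases}$$
The function $f_i$ is closed, proper and $1/\mu_i$-strongly convex, and $g_i,h_i\in C_i$. For $x\in C_i$,
$$f_i(x)-f_i(g_i)=\langle\ell,x-g_i\rangle+\frac{\|x-g_i\|^2}{2\mu_i}.\tag{5.6}$$
Since $\sum_ig_i=0$, the points $x_i^*=g_i$ and $\lambda^*=\ell$ form a saddle point, and $\|\lambda^*\|\le R_N$.

**What a call reveals.** Consider call $t$, with $i=i_t$, and write $\Pi=\Pi_{2t-1}$. Suppose that $\hat\lambda^t\perp u_s$ for all $s>2t-1$. We have $\Pi C_i\subset C_i$. Lemma 5.2(b), applied to the generators of $C_i$, gives $\langle\xi_i,\Pi x\rangle\le\langle\xi_i,x\rangle$ for all $x\in C_i$. For such $x$ we also have $\|\Pi x\|\le\|x\|$ and $\langle\hat\lambda^t,\Pi x\rangle=\langle\hat\lambda^t,x\rangle$.

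Thus $\Pi$ does not increase the objective of (1.2), and the unique solution lies in $\Pi C_i$. By Lemma 5.2(d), the set $\Pi C_i$ and the restriction of $f_i$ to it depend only on $i_1,\dots,i_t$ and $u_1,\dots,u_{2t-1}$. The answer to the call can therefore be computed from these data and the query alone.

**The resisting oracle.** Now run the method. When it makes call $t$, choose those of $u_1,\dots,u_{2t-1}$ that are not yet defined. Take them to be unit vectors orthogonal to each other, to the earlier $u_s$ and to $\hat\lambda^1,\dots,\hat\lambda^t$. Return the answer just described. When the method stops, choose the remaining $u_s$ in the same way, orthogonal also to $\bar\lambda$. This is possible because $T\le N/\mu_{\min}$, so $n\ge3T+2$. By the preceding step, all answers are correct for the resulting instance.

**The error.** By Lemma 5.2(a), $H$ is a multiple of $u_{2T+1}$, so $\langle\bar\lambda,H\rangle=0$. Hence
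$$p(\bar\lambda)\ge\sum_i\big(\langle\bar\lambda,h_i\rangle-f_i(h_i)\big)=-\sum_if_i(h_i),\qquad p(\lambda^*)=-\sum_if_i(g_i).$$
By (5.6) and Lemma 5.2(c),
$$p(\bar\lambda)-p(\lambda^*)\ge-\langle H,\ell\rangle-\sum_i\frac{\|h_i-g_i\|^2}{2\mu_i}\ge\kappa\Big(\frac\pi4-\frac1N\Big).$$
Since $\Lambda=\kappa$ and $R^2=R_N^2=\frac{8N^2}\pi(1+\mathcal O(\log N/N))$, the theorem follows. □

Algorithm 3.1 calls each block exactly $N$ times. Theorems 3.1 and 5.1 together therefore prove (1.5).

**Remark 5.1.** Consecutive calls to the same block can be treated as one call in the construction. The same projection $\Pi$ serves for all of them, provided the later $u_s$ are orthogonal to all their vectors $\hat\lambda$. For $m=2$ the resulting runs alternate between the two blocks. Hence, in the setting of [14], Theorem 5.1 holds for every deterministic method with at most $2N$ subproblems in total, whatever $L_1$ and $L_2$ are.

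## 6. Conclusions

For any number of strongly convex blocks with known moduli, we have given a cyclic accelerated sADMM whose dual error is at most $(1+o(1))\pi^2\Lambda R^2/(32N^2)$. In unrestricted dimension, this leading constant is optimal among deterministic methods with $N$ subproblems per block, so an adaptive order of the blocks brings no asymptotic gain. A second scheme needs no horizon and also controls the primal errors.

The lower bound does not apply to randomized methods, which can have a better dependence on $m$ [17]. We have not determined the best constant for horizon-free methods, nor the best allocation of a total number of calls among three or more blocks with unequal $L_i$. All comparisons above concern worst-case bounds, and no numerical experiments are reported.
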